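# Unavoidable Low-rank Submatrices: How Close to Rank $k$ Does Every Matrix Get?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for local low-rank approximation search a matrix for submatrices that are close to rank $k$. Some of these submatrices say nothing about the data, because every matrix has them. We ask how small an error is unavoidable. Every $n\times n$ matrix with entries in $[-1,1]$ has an $s\times t$ submatrix within $4k(t/n)^{1/(s-k)}$ of rank $k$. For rank one, we show that this order is optimal whenever $t>(s-1)!$. In particular, the answer is $\Theta(n^{-1})$ for $2\times2$ submatrices and $\Theta(n^{-1/2})$ for $3\times3$ submatrices. Higher ranks behave differently. For each $k\ge3$, every such matrix has a $(k+1)\times(k+1)$ submatrix within $n^{-4/3+o(1)}$ of rank $k$, a power saving over the pigeonhole bound $n^{-1}$. The same argument shows that any $n$ points in the unit cube include four within $n^{-10/9+o(1)}$ of a plane.

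## 1 Introduction

A data matrix can be far from low rank while some of its submatrices are very close to it. Such submatrices are usually read as patterns: groups of rows that obey a common linear rule on a group of columns. This reading needs a baseline. If every matrix of the same dimensions contains an equally good submatrix, then finding one is no evidence of structure.

**Existing guarantees for low-rank submatrices.** Ciaperoni, Gionis and Mannila [1] introduce the SampleAndExpand method. It draws $(k+1)\times(k+1)$ submatrices until one is nearly singular, raising a tolerance $\delta_{\mathit{init}}$ when the search fails. It then grows this *seed* into a larger submatrix. Their theorems bound the error of the output. They also observe that random matrices contain many nearly singular $2\times2$ submatrices, estimate the probability with Chebyshev's inequality, and leave sharper estimates open. Their analysis does not say how far the tolerance may have to rise, or which submatrices are present in every input.

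**Our approach.** We treat this as an extremal problem. An adversary fills an $n\times n$ matrix with numbers in $[-1,1]$ and tries to keep all $s\times t$ submatrices far from rank $k$. We write $\epsilon_k(n;s,t)$ for the largest distance that the adversary can maintain, and we call it the *unavoidable error*.

**Our contributions.** Let $k<s\le t\le n$.

- We show that $\epsilon_k(n;s,t)\le4k(t/n)^{1/(s-k)}$, and that this is the correct order once $t\ge k+\ln n$ (Theorem 1).
- For $k=1$, we give explicit matrices that attain this order for all $t>(s-1)!$ (Theorem 2). This covers every shape with two or three rows, including the $2\times 2$ seeds of [1].
- For every $k\ge3$, we prove that the bound is not sharp for seeds: their unavoidable error is at most $n^{-4/3+o(1)}$ (Theorem 3). We also obtain a power saving in the analogue of the Motzkin–Schmidt problem in every dimension $d\ge3$ (Corollary 1).
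- We determine how rare near-rank-$k$ submatrices can be (Proposition 2). This bounds the cost of the sampling phase of [1] without any assumption on the distribution of the entries.

**Roadmap.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the problems. Section 5 describes two search procedures and a matrix that resists them. Section 6 contains the results, and Section 7 lists what remains open. The proofs are in the appendix.

## 2 Related Work

**Local low-rank matrix approximation.** Low-rank submatrices have been sought by convex optimization [2] and by sampling [1, 3]. These works aim to recover structure that is present in the data. Udell and Townsend [4] and Budzinskiy [5] study when an entire matrix is entrywise close to a matrix of logarithmic rank. We keep the rank fixed and assume only that the entries are bounded. We are not aware of earlier work on $\epsilon_k(n;s,t)$.

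**Extremal graph theory.** Rounding the entries and applying the Kővári–Sós–Turán theorem [6] gives a nearly constant $s\times t$ submatrix, with error $O(n^{-1/s})$ for fixed $s$ and $t$. Allowing arbitrary rank-one matrices improves the exponent to $1/(s-1)$. Our matching construction transfers to real matrices the projective norm graphs of Alon, Rónyai and Szabó [8], which rest on a theorem of Kollár, Rónyai and Szabó [7]. The algebraic count in that proof is theirs.

**Small simplices and thin slabs.** Heilbronn's problem asks for a triangle of small area among $n$ points in the unit square [9]. Cohen, Pohoata and Zakharov [10] obtain area $n^{-7/6+o(1)}$. Brass [11] and Zakharov [12] find small simplices in higher dimensions by projecting along nearly dependent points, and we borrow this step.

These results bound a determinant, which is the product of all the singular values. Distance from rank $k$ depends on the smallest singular value alone. A small determinant may come from several moderately small singular values, so those bounds do not give ours.

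The corresponding planar question for distance is due to Motzkin and Schmidt: do any $n$ points in the unit square include three in a strip of width $o(1/n)$? Beck [13] proved this for well-distributed sets. To our knowledge, the general case is open, and no power saving over $1/n$ was known for $d+1$ points in dimension $d$.

**Conditioning of submatrices.** Matrices whose submatrices are all well conditioned appear as erasure-robust frames [14]. The worst submatrix of a Gaussian matrix is studied in [15]. There the submatrices grow with the matrix, whereas our main results concern a fixed number of rows.

## 3 Preliminaries

**Notation and basic definitions.** A matrix is *bounded* if its entries lie in $[-1,1]$. Submatrices use distinct rows and distinct columns. We write
$$d_k(\mathbf X)=\min\{\|\mathbf X-\mathbf L\|_{\max}:\operatorname{rank}\mathbf L\le k\}.$$
For a fixed shape, the Frobenius and spectral norms give the same quantity up to constant factors. We assume $k\ge1$ throughout.

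For vectors $\mathbf x_1,\dots,\mathbf x_r$, or for the matrix with these columns, let
$$\sigma(\mathbf x_1,\dots,\mathbf x_r)=\min_{\|\mathbf z\|_2=1}\Big\|\sum_i z_i\mathbf x_i\Big\|_2 .$$
If $\mathbf X$ is $(k+1)\times(k+1)$, then $\sigma(\mathbf X)$ is its spectral distance from rank $k$. Hence
$$\frac{\sigma(\mathbf X)}{k+1}\le d_k(\mathbf X)\le\sigma(\mathbf X).\tag{1}$$

**Orthogonal projections.** Let $\mathbf P$ be the projection onto the orthogonal complement of $\mathbf b_1,\dots,\mathbf b_l$. Then
$$\sigma(\mathbf b_1,\dots,\mathbf b_l,\mathbf x_1,\dots,\mathbf x_r)\le\sigma(\mathbf P\mathbf x_1,\dots,\mathbf P\mathbf x_r).\tag{2}$$
Indeed, $\sum_i z_i\mathbf P\mathbf x_i$ equals $\sum_i z_i\mathbf x_i$ plus a combination of the $\mathbf b_j$, and the extra coefficients can only lengthen the coefficient vector.

**Spanning rows.** A matrix of rank at most $r$, with at least $r$ rows, has $r$ rows that express every row with coefficients in $[-1,1]$. To see this, choose a basis of rows of maximum volume and apply Cramer's rule, as in [16]. If the rank is below $r$, add arbitrary rows with coefficient zero.

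**Norm equations.** Let $\mathrm{Nm}(Z)=Z^{1+q+\dots+q^{r-1}}$ be the norm from $\mathbb F_{q^r}$ to $\mathbb F_q$. It is multiplicative and vanishes only at $0$. We use the following result of [7].

**Fact 1.** *If $A_1,\dots,A_r\in\mathbb F_{q^r}$ are distinct and $c_1,\dots,c_r\in\mathbb F_q$, then at most $r!$ elements $Z\in\mathbb F_{q^r}$ satisfy $\mathrm{Nm}(Z+A_i)=c_i$ for all $i$.*

## 4 Problem Formulation

We begin with the smallest shape for which rank $k$ is a restriction.

**Unavoidable seeds.** We use the word *seed* for any $(k+1)\times(k+1)$ submatrix.

**Problem 1.** Find the least $\epsilon$ such that every bounded $n\times n$ matrix has a seed $\mathbf X$ with $d_k(\mathbf X)\le\epsilon$.

**Unavoidable submatrices.** The expansion phase of [1] returns larger submatrices, which leads to the general problem.

**Problem 2.** For $k<s\le t\le n$, determine
$$\epsilon_k(n;s,t)=\max_{\mathbf D\in[-1,1]^{n\times n}}\ \min_{|I|=s,\ |J|=t}d_k(\mathbf D_{I,J}).$$

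By transposition, the assumption $s\le t$ loses nothing. Problem 1 is the case $s=t=k+1$.

## 5 Algorithms

### 5.1 High-level Overview

The first procedure groups columns by direction. For seeds it gives error $O(1/n)$.

The second procedure starts from two columns $\mathbf a,\mathbf a'$ that have a very short combination. It then forms many pairs of other columns, each with a combination lying almost in the plane of $\mathbf a$ and $\mathbf a'$.

Suppose that one such combination has a large component along the short vector. Cancelling this component takes very large coefficients, and normalizing them makes the remaining error very small. If no combination has a large component, then all of them lie in a thin box, and two are nearly parallel. Either way, four columns are much closer to dependent than the first procedure guarantees.

### 5.2 Finding a Near-rank-$k$ Submatrix

**Algorithm 1.** The input is a bounded $s\times n$ matrix, a rank $k<s$ and a tolerance $\epsilon>0$.

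1. Fix any $k-1$ columns and a $(k-1)$-dimensional subspace containing them. Using spanning rows, choose a bounded basis matrix $\mathbf B$ of this subspace that equals the identity on a set $I$ of $k-1$ rows.
2. For each other column $\mathbf x$, write $\mathbf x-\mathbf B\mathbf x_I=\lambda\mathbf g$. Here $|\lambda|\le k$, and $\mathbf g\in[-1,1]^s$ vanishes on $I$ and has a coordinate equal to $1$.
3. Divide $[-1,1]$ into $\lceil k/\epsilon\rceil$ equal intervals. Label $\mathbf x$ by the position of that coordinate and by the intervals containing the other $s-k$ coordinates of $\mathbf g$ outside $I$.
4. Return the fixed columns together with the columns that carry the most common label.

### 5.3 Finding a Better Seed

**Algorithm 2.** The input consists of vectors $\mathbf a,\mathbf a',\mathbf x_1,\dots,\mathbf x_N$ in the unit ball of $\mathbb R^4$, with $N\ge16$, and a number $\eta\ge\max\{\sigma(\mathbf a,\mathbf a'),16/N\}$. For a large absolute constant $C_0$, set
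$$w=\frac{16}{N},\qquad \delta=\frac{C_0(\eta\ln N)^{1/3}}{N},\qquad \rho=\frac{\eta w}{\delta}.$$

1. If some triple $\mathbf a,\mathbf a',\mathbf x_i$ is dependent, return it with any fourth vector.
2. Choose an orthonormal basis $\mathbf f_1,\dots,\mathbf f_4$ in which $\mathbf f_3,\mathbf f_4$ are the left singular vectors of $(\mathbf a\ \mathbf a')$, and $\mathbf f_3$ belongs to the smaller singular value. Write $x^{(l)}$ for coordinates in this basis. After exchanging $\mathbf f_1$ and $\mathbf f_2$ if needed, at least half of the $\mathbf x_i$ have $|x^{(2)}|\le|x^{(1)}|$.
3. Sort these vectors by the slope $x^{(2)}/x^{(1)}$ and form disjoint consecutive pairs. Keep the pairs $(\mathbf u,\mathbf v)$ whose slopes differ by at most $w$. For each of them, set
$$\mathbf y=\frac{v^{(1)}\mathbf u-u^{(1)}\mathbf v}{\sqrt{(u^{(1)})^2+(v^{(1)})^2}}.$$
4. If $\delta\ge w$, return $\mathbf a,\mathbf a'$ and any kept pair. If some kept pair has $|y^{(3)}|\ge\rho$, return $\mathbf a,\mathbf a'$ and that pair.
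5. Otherwise, label each $\mathbf y$ as follows. Let $\{l,l'\}=\{3,4\}$ with $|y^{(l)}|\ge|y^{(l')}|$.
   - If $|y^{(l)}|\le\delta$, the label is the integer $\lfloor y^{(2)}/\delta\rfloor$.
   - If $2^j\delta<|y^{(l)}|\le2^{j+1}\delta$ for an integer $j\ge0$, put $\tilde{\mathbf y}=(2^j\delta/y^{(l)})\,\mathbf y$. The label is $\big(j,\,l,\,\lfloor\tilde y^{(2)}/\delta\rfloor,\,\lfloor\tilde y^{(l')}/\delta\rfloor\big)$.
6. Return two kept pairs with the same label.

### 5.4 A Matrix That Avoids Rank One

Given $n$ and $s\ge2$, let $q$ be the least power of $2$ with $q^{s-1}\ge2n$. Choose $2n$ distinct elements $X_1,\dots,X_n,Y_1,\dots,Y_n$ of $\mathbb F_{q^{s-1}}$. Since the characteristic is $2$, no sum $X_i+Y_j$ is zero.

Let $m_{ij}\in\{0,\dots,q-2\}$ be the discrete logarithm of $\mathrm{Nm}(X_i+Y_j)$ with respect to a fixed generator of $\mathbb F_q^\times$. Define
$$\mathbf D_{i,j}=\exp\!\Big(-\frac{m_{ij}}{q-1}\Big)\in[e^{-1},1].\tag{3}$$
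The exponential ensures that columns which are nearly proportional over the reals come from columns which are exactly proportional over $\mathbb F_q$.

## 6 Analysis

### 6.1 Approximation Error Guarantees

**All ranks.** The baseline follows from the pigeonhole principle and a first-moment calculation.

**Theorem 1.** *For every $k$ there is $c_k>0$ such that, for all $k<s\le t\le n$,*
$$c_k\Big(\frac tn\Big)^{\frac1{s-k}}n^{-\frac{s+k}{(s-k)(t-k)}}\ \le\ \epsilon_k(n;s,t)\ \le\ 4k\Big(\frac tn\Big)^{\frac1{s-k}}.$$
*In particular, $\epsilon_k(n;s,t)=\Theta_k\big((t/n)^{1/(s-k)}\big)$ when $t\ge k+\ln n$.*

For a fixed shape, the two sides differ by a power of $n$. For example, they are $n^{-4}$ and $n^{-1}$ for $2\times2$ seeds. The next two theorems show that the sharpness of the upper bound depends on the rank.

**Near-rank-1 submatrices.** For rank one, the upper bound is attained.

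**Theorem 2.** *Let $2\le s\le t\le n$ and $t>(s-1)!$. Then*
$$\frac1{200s}\Big(\frac tn\Big)^{\frac1{s-1}}\ \le\ \epsilon_1(n;s,t)\ \le\ 4\Big(\frac tn\Big)^{\frac1{s-1}}.$$
*The matrix (3) achieves the lower bound for all these $t$ at once. For $s=2$, each of its $2\times2$ minors has absolute value at least $1/(30n)$.*

Thus $\epsilon_1(n;2,2)=\Theta(n^{-1})$ and $\epsilon_1(n;3,3)=\Theta(n^{-1/2})$. Extending the theorem to larger squares would settle the corresponding case of the Zarankiewicz problem.

**Proposition 1.** *Fix $s\ge2$. If $\epsilon_1(n;s,s)=\Omega(n^{-1/(s-1)})$, then there are arbitrarily large $K_{s,s}$-free bipartite graphs with $N$ vertices and $\Omega(N^{2-1/s})$ edges.*

To our knowledge, such graphs are known only for $s\le3$.

**Near-rank-$k$ seeds.** Theorem 1 gives the same order $1/n$ for seeds of every rank. From rank three onward, no matrix attains this order.

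**Theorem 3.** *For every $k\ge3$ there is $C_k$ such that, for all $n>k$,*
$$\big(4(k+1)n\big)^{-(k+1)}\ \le\ \epsilon_k(n;k+1,k+1)\ \le\ C_k\,n^{-4/3}(\ln n)^{1/3}.$$
*The lower bound holds for all $k\ge1$.*

The exponent $4/3$ uses the freedom to choose rows as well as columns. When the rows are prescribed, a smaller saving remains.

**Corollary 1.** *Let $d\ge3$ and $n>d$. Any $n$ points in $[0,1]^d$ include $d+1$ points within distance $O_d\big(n^{-10/9}(\ln n)^{1/3}\big)$ of a hyperplane.*

### 6.2 Probabilistic Analysis

A sampling method needs near-rank-$k$ submatrices to be frequent. Up to a constant factor, no large bounded matrix has fewer of them than a uniformly random one.

**Proposition 2.** *Let $k<s\le t\le n$, $0<\epsilon\le1$ and $M=(s-k+1)\lceil k/\epsilon\rceil^{s-k}$.*

*(a) Suppose that $n-k+1\ge2M(t-k)$. Then a uniformly random $s\times t$ submatrix $\mathbf X$ of any bounded $n\times n$ matrix satisfies*
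$$\Pr[d_k(\mathbf X)\le\epsilon]\ge(2M)^{-(t-k)}=\Omega_{s,t}\big(\epsilon^{(s-k)(t-k)}\big).$$

*(b) If the entries of $\mathbf X$ are independent and uniform on $[-1,1]$, then*
$$\Pr[d_k(\mathbf X)\le\epsilon]\le\binom sk\Big(\frac2\epsilon\Big)^{k(s-k)}\big((2k+1)\epsilon\big)^{(s-k)t}=O_{s,t}\big(\epsilon^{(s-k)(t-k)}\big).$$

*(c) If $12/n\le\delta_{\mathit{init}}\le1$, then a uniformly random $2\times2$ submatrix of any bounded $n\times n$ matrix has $|\det|\le\delta_{\mathit{init}}$ with probability at least $\delta_{\mathit{init}}/12$.*

Consider the rank-one initialization of [1] on a bounded matrix. At any tolerance between $12/n$ and $1$, it stops after at most $12/\delta_{\mathit{init}}$ samples in expectation. By Theorem 2, at a tolerance below $1/(30n)$ it may never stop.

### 6.3 Computational Complexity

For fixed $s$ and $k$, both algorithms take $O(n\log n)$ arithmetic operations, the main cost being sorting. The seed in Theorem 3 is found by reading only two columns and $k+1$ rows of the matrix.

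## 7 Conclusion

We determined the order of the unavoidable error for every rank when the longer side is at least logarithmic, and for rank one when $t>(s-1)!$. We also showed that the pigeonhole bound for seeds is exact at rank one and loses a power of $n$ at every rank $k\ge3$.

Three questions remain open. For $k=2$, our bounds for seeds are only $\Omega(n^{-3})$ and $O(n^{-1})$, and the version with three prescribed rows contains the Motzkin–Schmidt problem. For $k\ge3$, we place the exponent between $4/3$ and $k+1$, and we do not know whether it grows with $k$. For rank one, the first undetermined shape is $4\times4$.

## Appendix A. Proofs

### A.1 Proof of Proposition 2

We first analyze Algorithm 1. The following lemma does not require $s\le t$.

**Lemma 1.** *Algorithm 1 uses at most $M=(s-k+1)\lceil k/\epsilon\rceil^{s-k}$ labels. The fixed columns, together with any columns that share a label, form a matrix with $d_k\le\epsilon$. Consequently, for $k<t\le n$, every bounded $s\times n$ matrix has an $s\times t$ submatrix with $d_k\le4k(t/n)^{1/(s-k)}$.*

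*Proof.* The number of labels follows from Step 3. Given a label, let $\mathbf g_0$ vanish on $I$, equal $1$ in the recorded position, and equal the midpoints of the recorded intervals elsewhere.

Every column with this label has $\|\mathbf g-\mathbf g_0\|_\infty\le\epsilon/k$. It is therefore entrywise within $\epsilon$ of $\mathbf B\mathbf x_I+\lambda\mathbf g_0$. These approximations and the fixed columns lie in the span of $\mathbf B$ and $\mathbf g_0$, which has dimension at most $k$.

The algorithm returns at least $k-1+(n-k+1)/M\ge n/M$ columns. Put $p=s-k$ and $x=\big(n/((p+1)t)\big)^{1/p}$. If $x\ge1$, the choice $\epsilon=k/\lfloor x\rfloor\le2k/x$ gives $M\le n/t$. If $x<1$, the zero matrix already has error at most $1\le2k/x$. Finally, $(p+1)^{1/p}\le2$ gives $2k/x\le4k(t/n)^{1/p}$. ∎

We now prove the proposition.

*Proof.* **Part (a).** Draw the $s$ rows and $k-1$ of the columns first. Label the other $n'=n-k+1$ columns as in Algorithm 1. By convexity, the remaining $t-k+1$ sampled columns share a label with probability at least
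$$\frac{M\binom{n'/M}{t-k+1}}{\binom{n'}{t-k+1}}=\prod_{i=1}^{t-k}\frac{n'/M-i}{n'-i}\ge(2M)^{-(t-k)}.$$
When they do, Lemma 1 gives $d_k(\mathbf X)\le\epsilon$.

**Part (b).** Suppose that $\|\mathbf X-\mathbf L\|_{\max}\le\epsilon$ and $\operatorname{rank}\mathbf L\le k$. Choose a set $I$ of $k$ spanning rows of $\mathbf L$, with coefficients $c_{il}\in[-1,1]$. Round each coefficient to a value $\tilde c_{il}$ in a fixed $\epsilon$-net of $[-1,1]$ with at most $2/\epsilon$ points. For $i\notin I$ and every $j$,
$$\Big|\mathbf X_{i,j}-\sum_{l\in I}\tilde c_{il}\mathbf X_{l,j}\Big|\le\epsilon+k\epsilon+k\epsilon.$$
There are at most $\binom sk(2/\epsilon)^{k(s-k)}$ choices of $I$ and $\tilde c$. Fix one choice and condition on the rows in $I$. The $(s-k)t$ inequalities are then independent, and each has probability at most $(2k+1)\epsilon$. A union bound proves the claim.

**Part (c).** Use the argument of part (a) with $k=1$, $s=t=2$ and $\epsilon=\delta_{\mathit{init}}/2$. Then $2M\le12/\delta_{\mathit{init}}\le n$. Up to the order of the rows, two columns with the same label have the form $\lambda(1,h)^T$ and $\lambda'(1,h')^T$, with $|\lambda|,|\lambda'|\le1$ and $|h-h'|\le2\epsilon$. Their determinant is at most $\delta_{\mathit{init}}$ in absolute value. ∎

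### A.2 Proof of Theorem 1

*Proof.* The upper bound is Lemma 1. For the lower bound, put $p=s-k$ and
$$c_k=2^{-k-1}\big(e(2k+1)\big)^{-(k+1)},\qquad \epsilon=c_k(t/n)^{1/p}\,n^{-(s+k)/(p(t-k))}.$$
Take $\mathbf D$ with independent uniform entries. We use Proposition 2(b), together with $\binom ns\binom sk\le n^s$ and $\binom nt\le(en/t)^t$. The expected number of $s\times t$ submatrices with $d_k\le\epsilon$ is at most
$$n^s(n/t)^t\,\big[e^t\,2^{kp}(2k+1)^{pt}\big]\,\epsilon^{p(t-k)}.$$
Since $t\le(k+1)(t-k)$, the bracket is at most $(2c_k)^{-p(t-k)}$. The expectation is thus at most $2^{-p(t-k)}t^{-k}<1$, and some $\mathbf D$ has no such submatrix.

Finally, $(s+k)/p\le2k+1$. If $t-k\ge\ln n$, the factor $n^{-(s+k)/(p(t-k))}$ is therefore at least $e^{-(2k+1)}$. ∎

### A.3 Proof of Theorem 2

The next lemma is the counting argument of [8], written for the integers $m_{ij}$ of Section 5.4.

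**Lemma 2.** *Fix $s$ rows, numbered $1,\dots,s$, and integers $r_1,\dots,r_{s-1}$. At most $(s-1)!$ columns $j$ satisfy $m_{ij}-m_{sj}=r_i$ for all $i<s$.*

*Proof.* For each $i<s$, the condition prescribes the norm of
$$\frac{X_i+Y_j}{X_s+Y_j}=(X_i-X_s)\Big(\frac1{X_s+Y_j}+\frac1{X_i-X_s}\Big).$$
It therefore prescribes $\mathrm{Nm}(Z+A_i)$, where $Z=1/(X_s+Y_j)$ and $A_i=1/(X_i-X_s)$. The $A_i$ are distinct, and $Z$ determines $j$. Fact 1 with $r=s-1$ gives the claim. ∎

We now prove the theorem.

*Proof.* The upper bound is Theorem 1. Let $\mathbf X$ be an $s\times t$ submatrix of (3), and let $\epsilon=d_1(\mathbf X)$ be attained by $\mathbf L$. We may assume that $\epsilon\le1/(2e)$, since otherwise the lower bound is immediate.

All entries of $\mathbf X$ and $\mathbf L$ are then at least $1/(2e)$, so
$$|\ln\mathbf X_{i,j}-\ln\mathbf L_{i,j}|\le2e\epsilon.$$
Since $\mathbf L$ has rank one, $\ln\mathbf L_{i,j}-\ln\mathbf L_{s,j}$ does not depend on $j$. As $j$ ranges over the columns of $\mathbf X$, the integer $m_{ij}-m_{sj}$ thus stays in an interval of length $8e\epsilon(q-1)$. It takes at most $R=\lfloor8e\epsilon(q-1)\rfloor+1$ values. By Lemma 2,
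$$t\le(s-1)!\,R^{s-1}.$$

The assumption $t>(s-1)!$ forces $R\ge2$, and hence $R\le16e\epsilon q$. Moreover, $q\le4n^{1/(s-1)}$ and $((s-1)!)^{1/(s-1)}\le s$. Therefore
$$\epsilon\ge\frac{t^{1/(s-1)}}{16e\,sq}\ge\frac1{200s}\Big(\frac tn\Big)^{1/(s-1)}.$$

For $s=2$, each minor has the form $e^{-x}-e^{-y}$, where $x,y\in[0,2]$ are multiples of $1/(q-1)$. Lemma 2 shows that $x\ne y$. The minor thus has absolute value at least $e^{-2}/(4n)\ge1/(30n)$. ∎

### A.4 Proof of Proposition 1

*Proof.* Let $n$ be large. Choose a bounded matrix $\mathbf D$ with no $s\times s$ submatrix within $\epsilon=cn^{-1/(s-1)}$ of rank one, where $c>0$ is a constant.

We first show that, for a small constant $\lambda\in(0,1)$, at least half of the entries have absolute value at least $\lambda$. Otherwise, by convexity, some $s$ rows have $\Omega_s(n)$ columns on which all entries are below $\lambda$ in absolute value. Lemma 1, rescaled by $\lambda$, then gives an $s\times s$ submatrix with $d_1=O_s(\lambda n^{-1/(s-1)})$. For small $\lambda$, this is a contradiction.

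Define a bipartite graph with left vertices $(i,a)$, where $a\in[1,2]\cap\epsilon\mathbb Z$, and right vertices $(j,b)$, where $b\in[-2,2]\cap(\lambda\epsilon/5)\mathbb Z$. Whenever $|\mathbf D_{i,j}|\ge\lambda$, join $(i,a)$ to one vertex $(j,b)$ with $b$ nearest to $\mathbf D_{i,j}/a$. The graph has $N=\Theta(n/\epsilon)$ vertices and $\Theta(n^2/\epsilon)=\Theta(N^{2-1/s})$ edges.

For fixed $i$ and $j$, distinct values of $a$ give quotients at least $\lambda\epsilon/4$ apart, and hence distinct values of $b$. The edges over $(i,j)$ thus form a matching. A copy of $K_{s,s}$ would therefore use $s$ distinct rows and $s$ distinct columns, with $|\mathbf D_{i,j}-a_ib_j|\le\epsilon$ throughout. The choice of $\mathbf D$ excludes this. ∎

### A.5 Proof of Theorem 3

The main step is the analysis of Algorithm 2.

**Lemma 3.** *Algorithm 2 returns four of its input vectors with*
$$\sigma\le3\delta=3C_0\,\frac{(\eta\ln N)^{1/3}}{N}.$$

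*Proof.* In Step 1 we have $\sigma=0$. Assume that the algorithm passes this step. Then no $\mathbf x_i$ lies in the span of $\mathbf f_3,\mathbf f_4$, so the slopes in Step 3 are defined and lie in $[-1,1]$.

**The kept pairs.** Step 3 forms at least $\lfloor N/4\rfloor$ disjoint pairs, whose slope gaps sum to at most $2$. At most $2/w=N/8$ gaps exceed $w$. Since $N\ge16$, at least $N/16$ pairs are kept.

Each $\mathbf y$ is a combination of its pair with a unit coefficient vector. Its second coordinate is the difference of the slopes times
$$\frac{u^{(1)}v^{(1)}}{\sqrt{(u^{(1)})^2+(v^{(1)})^2}},$$
a factor of absolute value at most $1$. Hence
$$y^{(1)}=0,\qquad|y^{(2)}|\le w,\qquad\|\mathbf y\|_2\le\sqrt2.$$

**Termination in Step 4.** Write
$$y^{(3)}\mathbf f_3+y^{(4)}\mathbf f_4=\alpha\mathbf a+\alpha'\mathbf a'.$$
The singular value belonging to $\mathbf f_3$ is at most $\eta$, so $\|(\alpha,\alpha')\|_2\ge|y^{(3)}|/\eta$. The vector $\mathbf y-\alpha\mathbf a-\alpha'\mathbf a'=y^{(2)}\mathbf f_2$ has norm at most $w$. It is a combination of $\mathbf u,\mathbf v,\mathbf a,\mathbf a'$, and therefore
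$$\sigma(\mathbf a,\mathbf a',\mathbf u,\mathbf v)\le\frac{w}{\max\{1,\ |y^{(3)}|/\eta\}}.$$
The right side is at most $\delta$ if $\delta\ge w$ or $|y^{(3)}|\ge\rho$.

**The number of labels.** Suppose that the algorithm reaches Step 5. Then $\delta<w\le\eta$, so $\rho\ge\delta$. Every kept pair has
$$|y^{(l')}|=\min\{|y^{(3)}|,|y^{(4)}|\}<\rho.$$
The scalar that turns $\mathbf y$ into $\tilde{\mathbf y}$ has absolute value in $[1/2,1)$. Thus $|\tilde y^{(2)}|\le w$ and $|\tilde y^{(l')}|\le\rho$.

Each choice of $(j,l)$ therefore accounts for $O(w\rho/\delta^2)$ labels. The same bound covers the labels of the first kind. Since $\delta\ge N^{-4/3}$ and $|y^{(l)}|\le\sqrt2$, there are $O(\ln N)$ values of $j$. The total number of labels is
$$O\Big(\frac{w\rho\ln N}{\delta^2}\Big)=O\Big(\frac{\eta w^2\ln N}{\delta^3}\Big)=O\Big(\frac N{C_0^3}\Big),$$
with absolute implied constants. For large $C_0$ this is less than $N/16$, so two kept pairs share a label. This count of differences follows the usual argument for Sidon sets [17].

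**Termination in Step 6.** Let $\mathbf y$ and $\mathbf y'$ belong to two pairs with the same label. The pairs are disjoint, so their coefficients cannot cancel.

For a label of the first kind, $\|\mathbf y-\mathbf y'\|_2\le\sqrt{1+4+4}\,\delta=3\delta$. The coefficient vector of $\mathbf y-\mathbf y'$ has norm $\sqrt2$.

For a label of the second kind, $\tilde{\mathbf y}$ and $\tilde{\mathbf y}'$ agree in coordinates $1$ and $l$, and differ by at most $\delta$ in each of the other two. Thus $\|\tilde{\mathbf y}-\tilde{\mathbf y}'\|_2\le\sqrt2\,\delta$. The coefficient vector has norm at least $1/\sqrt2$.

In both cases, the four vectors have $\sigma\le3\delta$. ∎

We now prove the theorem.

*Proof.* **Upper bound.** Put $s=k+1\ge4$. By enlarging $C_k$, we may assume that $n$ is large.

Take any two columns of $\mathbf D$, and apply Lemma 1 with rank one to their $2\times n$ transpose. This gives $s$ rows on which the two columns are entrywise within $4s/n$ of rank one. Restrict $\mathbf D$ to these rows. The two restricted columns have $\sigma\le\sqrt{2s}\cdot4s/n$.

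Choose $s-4$ further columns. If they are dependent, any seed containing them is singular. Otherwise, project all other columns onto their four-dimensional orthogonal complement and divide by $\sqrt s$. The resulting vectors lie in the unit ball.

Let $\mathbf a,\mathbf a'$ be the images of the first two columns. Lemma 3 applies with $N=n-s+2$ and $\eta=O_k(1/n)$. It gives four vectors with
$$\sigma=O_k\big(n^{-4/3}(\ln n)^{1/3}\big).$$
The corresponding columns and the $s-4$ chosen columns form a seed. By (2) and (1), its distance from rank $k$ satisfies the same bound.

**Lower bound.** We use reduction modulo a prime, as in Erdős's construction for Heilbronn's problem [9]. Choose a prime $p$ with $2n<p\le4n$. Let $p\mathbf D_{i,j}\in\{1,\dots,p-1\}$ be the inverse of $i+j$ modulo $p$.

Over $\mathbb F_p$, the matrix $p\mathbf D$ is a Cauchy matrix, so all its minors are nonzero. Every seed $\mathbf X$ therefore has $|\det\mathbf X|\ge p^{-(k+1)}$. Its singular values are at most $k+1$, which gives
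$$\sigma(\mathbf X)\ge p^{-(k+1)}(k+1)^{-k}.$$
The claim follows from (1). ∎

### A.6 Proof of Corollary 1

*Proof.* We may assume that $n$ is large. Map each point $\mathbf p$ to $(1,\mathbf p)\in\mathbb R^{d+1}$, and choose $d-3$ of these vectors. If they are dependent, any $d+1$ points that include them lie on a hyperplane. Otherwise, project the remaining vectors onto their four-dimensional orthogonal complement and divide by $\sqrt{d+1}$.

By Lemma 1 with $s=4$, $k=1$ and $t=2$, two of the projected vectors have $\sigma=O_d(n^{-1/3})$. Lemma 3 and (2) then give $d+1$ original vectors with
$$\sigma\le\tau=O_d\big(n^{-10/9}(\ln n)^{1/3}\big).$$
These vectors form a square matrix, whose transpose has the same singular values. Hence there is a unit vector $(z_0,\mathbf z)$ with $|z_0+\mathbf z^T\mathbf p|\le\tau$ at all $d+1$ points.

Since $|z_0|\le\sqrt d\,\|\mathbf z\|_2+\tau$, we have $\|\mathbf z\|_2=\Omega_d(1)$. The points are thus within $O_d(\tau)$ of the hyperplane $z_0+\mathbf z^T\mathbf x=0$. ∎
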